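# The Number of Concepts in Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, pac-learning, labeled pairs, Boolean formulas, noisy parity.

**Abstract.** In the semi-supervised model (ss-learning) of Board and Pitt (1989), $r$ disjoint concepts are learned from random pairs labeled *same* or *different*. We ask whether the ability to learn $r$ concepts in this way implies the ability to learn $r+1$. Under standard cryptographic assumptions, it is shown that the implication fails for every $r\ge 2$, even for families of Boolean formulas that are pac-learnable from positive examples alone. In particular, not every pac-learnable family is ss-learnable. Corresponding thresholds are obtained for a teacher that compares more than two examples at a time.

## 1. Introduction

In the model of concept learning due to Valiant (1984), the number of concepts to be learned has no bearing on whether learning is feasible. A teacher who names the concept of each example allows the learner to treat the concepts one at a time. Board and Pitt (1989) studied a weaker teacher, who draws two examples independently and reports only whether they belong to the same concept. They call a family *ss-learnable* if, for every constant $r$, any $r$ disjoint members of it can be learned from such pairs in polynomial time.

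Our question concerns the quantifier over $r$. If two concepts from a family can be learned from labeled pairs, can three? More generally, is there a number of concepts beyond which one more never destroys learnability?

Earlier results suggest that $r$ should affect only the running time. Board and Pitt prove ss-learnability, for all $r$ at once, of monomials, $k$CNF, $k$DNF and $k$-decision lists. Over an unparameterized domain they prove it for every class that is learnable from positive examples. They leave open whether every pac-learnable family is ss-learnable. Later work on pairwise labels has mainly concerned risk estimation and training objectives (Bao, Niu, & Sugiyama, 2018; Hsu et al., 2019; Bao et al., 2022). A hierarchy in the number of examples inspected together is known for statistical queries to fully labeled data (Feldman & Ghazi, 2017). We know of no earlier hierarchy in the number of concepts.

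We show that the dividing line can fall anywhere beyond two. For every $R\ge3$ there is a family of polynomial size formulas, pac-learnable from positive examples, of which any $R-1$ disjoint members can be learned from labeled pairs, while $R$ cannot. This also answers Board and Pitt's question in the negative, with only three concepts. We assume that parity is hard to learn with constant noise, and that NP has noninteractive zero-knowledge proofs. Some assumption is necessary: if RP = NP then polynomial size formulas are predictable, and Theorem 4.2 of Board and Pitt makes every pac-learnable family of them ss-learnable.

The construction gives each example a hidden *palette* of concepts to which it may belong. The palettes overlap enough that, with all $R$ concepts present, either label is possible for any two palettes. The labels are then no more useful than noisy parities. Removing any one concept makes some combination impossible, and an impossible combination is an exact equation in the hidden key. The main algorithmic step is to solve these equations when an adversary has chosen the examples.

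Section 2 gives the definitions and assumptions. Section 3 states the main theorem and constructs the families. In Section 4 we give a sufficient condition for recovering the key, and in Section 5 we apply it to learning below the threshold. Section 6 proves hardness at the threshold, and Section 7 lists some open problems.

## 2. Definitions, assumptions, and background

A family of formulas is a set $F=\bigcup_n F_n$, where $F_n$ consists of formulas over $n$ variables. A formula is identified with its set of satisfying assignments. The family is *pac-learnable* if, for any $f\in F_n$ and any distribution $D$, an algorithm given labeled examples finds in time polynomial in $n,1/\epsilon,1/\delta$ a formula $g\in F_n$ that, with probability at least $1-\delta$, differs from $f$ on a set of weight at most $\epsilon$. It is learnable *from positive examples alone* if the algorithm ignores negative examples and always outputs a subset of $f$.

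Let $f_1,\dots,f_r\in F_n$ be disjoint *targets*, and let $D$ be supported on their union. A *labeled $t$-tuple* consists of $t$ independent draws from $D$ together with their *pattern*, the partition of $\{1,\dots,t\}$ that records which draws lie in the same target.

A collection $\mathcal G$ is *$\epsilon$-close* to the targets if there is an injection $I$ from a subcollection $\mathcal G'$ into the targets with the following property. With probability at least $1-\epsilon$, a point $x$ drawn from $D$ lies in exactly one $g\in\mathcal G$, this $g$ is in $\mathcal G'$, and $x\in I(g)$. This is equivalent to Definition 2.3 of Board and Pitt.

**Definition 2.1.** $F$ is *$(r,t)$-learnable* if there is an algorithm that, for all such targets and $D$, uses labeled $t$-tuples, runs in time polynomial in $n,1/\epsilon,1/\delta$, and with probability at least $1-\delta$ outputs a collection $\mathcal G\subseteq F_n$ that is $\epsilon$-close to the targets.

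Thus $F$ is ss-learnable iff it is $(r,2)$-learnable for every $r$. Following Board and Pitt, call a circuit an *intermediate oracle with error $\epsilon$* if it gives the correct label to a pair drawn from $D\times D$ with probability at least $1-\epsilon$. The next lemma is the argument of their Theorem 4.2.

**Lemma 2.2.** Suppose $F$ is pac-learnable. Suppose also that, for any $r$ disjoint targets and any $D$, an intermediate oracle with error $\epsilon$ can be found from labeled $t$-tuples with probability $1-\delta$ in time polynomial in $n,1/\epsilon,1/\delta$. Then $F$ is $(r,t)$-learnable.

*Proof.* Let $m\ge(2r/\epsilon)\ln(4r/\delta)$ examples suffice for pac-learning with parameters $\epsilon/2r$ and $\delta/4r$. Find an oracle with parameters $\delta/2m^2$ and $\delta/4$. Use it to divide $m$ further examples into groups, and pac-learn each group against the others.

With probability at least $1-\delta$, the division is correct, every target of weight at least $\epsilon/2r$ is represented, and the learner succeeds on the true labeling for every target. The unrepresented targets then have total weight at most $\epsilon/2$, and so do the errors of the hypotheses. Every other point meets the condition for closeness. □

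Vectors and matrices are over $\mathbb F_2$, and logarithms are to base 2. Indistinguishability is with respect to circuits of size polynomial in a security parameter $\lambda$. A *noisy parity* of $s\in\mathbb F_2^\lambda$ is a pair $(a,\ a\cdot s+\nu)$, where $a$ is uniform and $\nu$ is an independent bit equal to 1 with probability $\eta$.

**Assumption LPN.** For every constant $0<\eta<1/2$, any polynomial number of noisy parities of a uniform $s$ are indistinguishable from uniform pairs.

This is equivalent to the hardness of finding $s$ (Blum, Furst, Kearns, & Lipton, 1993).

**Assumption NIZK.** Every language in NP has a noninteractive proof system, with a reference string and a polynomial time prover and verifier, that has three properties.

1. Honest proofs of true statements are accepted.
2. Except with negligible probability over the reference string, no false statement of the given length has an accepted proof.
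3. From any polynomially long list of true statements, a polynomial time simulator produces a reference string and proofs that are indistinguishable from honest ones.

Such systems exist under the decisional linear assumption (Groth, Ostrovsky, & Sahai, 2012), and also under learning with errors (Peikert & Shiehian, 2019, with the transformation of Feige, Lapidot, & Shamir, 1999).

**Theorem 2.3.**

1. For constant $\eta<1/2$, an algorithm BKW finds any $\sigma\in\mathbb F_2^d$ from its noisy parities, with probability at least $2/3$, in time $2^{O(d/\log d)}$.
2. If one-way functions exist, as they do under LPN, then there are pseudorandom functions. There are also computationally hiding commitments that use a public random string and, for all but a negligible fraction of such strings, cannot be opened to two different values.

Part 1 is due to Blum, Kalai, and Wasserman (2003). Part 2 combines Håstad et al. (1999), Goldreich, Goldwasser, and Micali (1986), and Naor (1991).

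## 3. A family of formulas with a prescribed threshold

**Theorem 3.1.** Assume LPN and NIZK, and let $R>t\ge2$. There is a family $F$ of polynomial size Boolean formulas such that

1. $F$ is pac-learnable from positive examples alone;
2. $F$ is $(r,t)$-learnable for every $r<R$;
3. $F$ is $(r,t+1)$-learnable for every $r$;
4. $F$ is not $(r,t)$-learnable for any $r\ge R$.

The idea is easiest to see for $t=2$ and $R=3$. Think of the concepts as colors. An example displays a random matrix $A$ with two rows. For a hidden key $s$, the value $As$ selects one of the palettes $\{2,3\},\{1,2\},\{1,3\}$. The color is chosen from this palette and is stored in the example, encrypted under $s$.

Examples of color 1 never have the first palette, so each gives a quadratic equation in $s$. If color 3 is absent, a pair labeled *different* never has the first palette twice, so it gives an equation of degree four. With all three colors present, no combination of palettes and label is excluded.

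Two difficulties remain. First, learning must succeed for every distribution, including one concentrated on uninformative matrices. We therefore admit only a sparse set of examples, each carrying a proof that it is admissible. Bun and Zhandry (2016) used sound proofs for a similar purpose. Second, the colors reveal the key and the key reveals the colors, so the hardness proof must handle encryptions of messages that depend on the key.

Fix $t$ and $R$, and define the constants

$$\ell=\lceil\log R\rceil,\qquad k=t\ell,\qquad \eta=2^{-2k-3}.$$

LPN will be used only at this noise rate. For sufficiently large $\lambda$ put

$$b=\lceil\log\lambda\,\log\log\lambda\rceil,\qquad d=(t+1)b+1,$$

$$\Delta=(\lambda+1)^{(t+1)\ell},\qquad L=\Delta^2+\lambda,\qquad Q=L^{(t+1)\ell}.$$

Then $2^b$ is superpolynomial in $\lambda$, whereas $Q$ and the running time of BKW in dimension $d$ are polynomial.

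The *colors* are $1,\dots,R$, written as distinct elements of $\mathbb F_2^\ell$ when necessary. The *palettes* are

$$S_c=\{1,\dots,R\}\setminus\{c\}\quad(1\le c<t),\qquad S_c=\{1,\dots,t-1\}\cup\{c\}\quad(t\le c\le R).$$

Fix a map $e\mapsto S(e)$ from $\mathbb F_2^\ell$ onto the set of palettes.

**Lemma 3.2.**

(a) Given any sequence of $t$ palettes and any partition of $\{1,\dots,t\}$, one can choose a color from each palette so that the pattern of equal colors is that partition.

(b) Every color is missing from some palette.

(c) Every color belongs to some palette of size $t$.

(d) $S_1\cap\dots\cap S_{t+1}=\emptyset$.

*Proof.* Parts (b), (c) and (d) follow by inspection, using $R\ge t+1$. For (a), take $u$ distinct palettes of the first kind and $v$ of the second. Their intersection has size $R-u$, $t-u$ or $t-1-u$, according as $v=0$, $v=1$ or $v\ge2$. Hence any $j$ palettes share at least $t+1-j$ colors. In a partition with $m$ parts, each part has at most $t+1-m$ elements, so its palettes share at least $m$ colors. Distinct colors for the parts can now be chosen greedily. □

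Before encryption a color is put into a redundant form of constant length. A *word* is a list $w=(i,P_0,\dots,P_k)$, where $i\in\mathbb F_2^k$ and each $P_j$ is a table $\mathbb F_2^k\to\mathbb F_2^\ell$. Its *value* is $\sum_{j=0}^k P_j(i)$.

**Definition 3.3.** A *random record* for the key $s$ is generated as follows.

1. Choose a uniform $\ell\times\lambda$ matrix $A$.
2. Choose a color $c$ by applying a fixed surjection $\{0,1\}^\ell\to S(As)$ to $\ell$ random bits.
3. Choose a uniform word $w$ of value $c$.
4. Encrypt each bit $\beta$ of $w$ as $\lambda$ independent pairs $(a,\ a\cdot s+\nu+\beta)$, with $a$ and $\nu$ as in a noisy parity.

The record consists of $A$ and the encryptions. Write $\mathrm{Rec}(s;\rho)$ for the record obtained from the string $\rho$ of fair coin tosses. To *decrypt* a record with $s$, recover each bit by majority vote and take the value of the resulting word.

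Now choose a uniform $s$ and a pseudorandom function $G$ from *indices* $z\in\{0,1\}^b$ to coin strings. Choose also a function $g$, with the same domain and range, from a $(t+1)L$-wise independent family with descriptions of polynomial length. Let $K=(s,G,g)$. The record of index $z$ is

$$\mathrm{Rec}_K(z)=\mathrm{Rec}\big(s;\ G(z)+g(z)\big).$$

Denote its matrix and its color by $A_z$ and $c_z$. By construction,

$$c_z\in S(A_zs).\tag{1}$$

A *header* $H$ consists of

- a commitment to $K$, together with its public string;
- a reference string for proving statements of the form "this commitment opens to some $K$ for which this record equals $\mathrm{Rec}_K(z)$"; and
- $\lambda^2$ independent batches, each containing enough noisy parities of $s$, and enough coin tosses, for one run of BKW in dimension $d$.

The batches are used by the following deterministic polynomial time procedure.

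**COMPLETE($V$).** The input is a subspace $V\subseteq\mathbb F_2^\lambda$ of dimension at most $d$. Compute a canonical $\lambda\times d$ matrix $M$ of rank $d$ whose column space contains $V$. For each batch, replace every pair $(a,y)$ by $(M^{\mathsf T}a,y)$ and run BKW to obtain $\sigma$. Return $M\sigma$ if it agrees with more than $3/4$ of all the noisy parities in $H$.

We need one more notion. A *$j$-block*, for $1\le j\le t+1$, is a sequence of $j$ distinct indices. Let $a_1,\dots,a_{j\ell}$ be the rows of their matrices, in order. For $p\in\mathbb F_2^{j\ell}$ put $\hat a_i=(a_i,1+p_i)$ and $\hat s=(s,1)$, so that

$$\hat a_i\cdot\hat s=1\iff a_i\cdot s=p_i.\tag{2}$$

Let $1\le h\le j\ell$, and let $W$ be a linear space of $h$-linear forms on $\mathbb F_2^{\lambda+1}$. The *section* of $W$ at the block is

$$\{\omega(\hat a_1,\dots,\hat a_{h-1},\ \cdot\ ):\omega\in W\}.$$

Identifying linear forms with vectors, we regard it as a subspace of $\mathbb F_2^{\lambda+1}$. The block is *exceptional* for $(p,h,W)$ if the section has dimension greater than $d$ and is orthogonal to $\hat a_h$.

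**Definition 3.4.** A header is *good* if

(A) its commitment opens only to $K$, and no false statement has an accepted proof;

(B) for every $z$, the record $\mathrm{Rec}_K(z)$ decrypts to $c_z$;

(C) COMPLETE never returns a vector other than $s$, and returns $s$ whenever $s\in V$; and

(D) for no $j,p,h,W$ are there $L$ pairwise disjoint $j$-blocks that are exceptional for $(p,h,W)$.

**Lemma 3.5.** A random header is good except with negligible probability.

*Proof.* Condition (A) follows from binding and soundness. For (B), the coin string of each index is uniform, so its record decrypts wrongly with probability $2^{-\Omega(\lambda)}$. There are only $2^{o(\lambda)}$ indices.

For (C), fix $s$. The header contains at least $\lambda^2$ parities. By Hoeffding's inequality and a union bound over $2^\lambda$ vectors, except with negligible probability $s$ passes the agreement test and no other vector does. Fix $V\ni s$ and write $s=M\sigma$. The transformed pairs are independent noisy parities of $\sigma$, so all batches fail with probability at most $3^{-\lambda^2}$. There are at most $2^{\lambda d}$ choices of $V$.

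For (D), fix $s,G,j,p,h,W$. The row $a_h$ of a block is uniform and independent of the rows that determine the section. If the section has dimension at least $d+1$, at most $2^{\lambda-d}$ vectors are orthogonal to it. A given block is therefore exceptional with probability at most $2^{-d}$. These events are independent for $L$ disjoint blocks, by the choice of $g$. Hence $L$ disjoint exceptional blocks exist with probability at most

$$2^{(t+1)bL}\,2^{-dL}=2^{-L}.$$

The space of all $h$-linear forms has dimension at most $\Delta$, so it has at most $2^{\Delta^2}$ subspaces. The number of choices of $j,p,h$ is constant. Thus (D) fails with probability $O(2^{-\lambda})$. □

An example is a string with five fields: a header, an index, a record, a proof, and a list of gate values for the verifier's circuit. Its length $n$ is polynomial in $\lambda$, and we pad it so that $n$ determines $\lambda$. The example is *valid for $H$* if its header is $H$ and the gate values describe an accepting verification of its proof for its index and record. If $H$ is good, every valid example with index $z$ has the record $\mathrm{Rec}_K(z)$ and decrypts to $c_z$.

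**Definition 3.6.** The family $F$ contains the constant *false* for every $n$. For each good header $H$ it also contains

- for each color $c$, the *full concept* consisting of the examples valid for $H$ that decrypt to $c$; and
- for each set $Z$ of fewer than $Q$ indices of one color, the *small concept* consisting of the examples valid for $H$ whose index is in $Z$.

Validity is a conjunction of local conditions. Decryption is a fixed function of a constant number of majorities of parities. Both kinds of concept therefore have polynomial size formulas, constructible in polynomial time from $(H,s,c)$ or from $(H,Z)$. We take these formulas as the members of $F$.

## 4. A sufficient condition for recovering the key

Say that a $j$-block *avoids* $p\in\mathbb F_2^{j\ell}$ if $(a_1\cdot s,\dots,a_{j\ell}\cdot s)\ne p$. For random rows, Arora and Ge (2011) showed how to solve such constraints by linearization. Here the distribution chooses the rows, and the linearized system may have a solution space of large dimension. We show that it suffices to search the sections of that space.

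**Theorem 4.1.** There is a polynomial time algorithm that takes a good header and $Q$ pairwise disjoint $j$-blocks, with their matrices. It never returns a vector other than $s$. It returns $s$ if there is some $p$ that all the blocks avoid.

*Proof.* The algorithm tries each of the constantly many $p$, calling the following procedure with $h=j\ell$ and the first $L^h$ blocks.

**RECOVER($h$, a list of $L^h$ blocks).**

1. By Gaussian elimination, find the space $W$ of $h$-linear forms that vanish at $(\hat a_1,\dots,\hat a_h)$ for every block in the list.
2. For each block whose section has dimension at most $d$, project the section onto the first $\lambda$ coordinates and call COMPLETE.
3. If $h>1$, cut the list into $L$ equal sublists and call RECOVER on each, with $h-1$ in place of $h$.

Any vector returned by COMPLETE is output, and by (C) it is $s$. The time is polynomial because $h$ is bounded.

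We prove by induction on $h$ that $s$ is found whenever every block in the list satisfies

$$\prod_{i=1}^h(\hat a_i\cdot\hat s)=0.\tag{3}$$

By (2), this holds in the initial call for an avoided $p$.

Equation (3) says that the form $(v_1,\dots,v_h)\mapsto\prod_i(v_i\cdot\hat s)$ belongs to $W$. Call a block *live* if $\prod_{i<h}(\hat a_i\cdot\hat s)=1$. The section at a live block contains $\hat s$.

Suppose at least $L$ blocks are live, as is always the case when $h=1$. By (D), one of them is not exceptional. Its section is orthogonal to $\hat a_h$ by the definition of $W$, and so has dimension at most $d$. Step 2 then finds $s$.

If fewer than $L$ blocks are live, one of the $L$ sublists contains no live block. That sublist satisfies (3) with $h-1$ in place of $h$, and the induction hypothesis applies. □

**Corollary 4.2.** $F$ is pac-learnable from positive examples alone.

*Proof.* Draw $O((Q+\log(1/\delta))/\epsilon)$ examples. If none is positive, output *false*. Otherwise let $H$ be the header of the positive examples and $Z$ the set of their indices. If $|Z|<Q$, output the small concept given by $H$ and $Z$.

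If $|Z|\ge Q$, the target is a full concept, of color $c$ say. By Lemma 3.2(b), some $S(p)$ omits $c$. By (1), every index in $Z$ avoids $p$. Recover $s$ by Theorem 4.1, decrypt one positive example to find $c$, and output the target.

The output is always a subset of the target. As long as the positive examples with unseen indices have weight above $\epsilon$, each draw supplies a new index with probability above $\epsilon$. By a Chernoff bound, with probability at least $1-\delta$ either that weight falls to at most $\epsilon$ or $Q$ indices are collected. □

## 5. Learning below the threshold

**Theorem 5.1.** $F$ is $(r,t)$-learnable for $r<R$, and $(r,t+1)$-learnable for every $r$.

*Proof.* By Lemma 2.2 and Corollary 4.2, it suffices to construct an intermediate oracle. An *atom* is the set of valid examples with a given good header and a given index. Every target is a union of atoms. Let $\gamma=\epsilon/4r$. The sample sizes $m_1,m_2,m_3$ are specified below.

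**Intermediate Oracle Algorithm**

1. Draw $m_1$ examples. Call their atoms *old* and all other atoms *new*. An example is old or new according to its atom.
2. Draw $m_2$ labeled tuples. Consider each header $H$ that appears, each $j$ up to the tuple size, and each of the two patterns "all same" and "all different." List the tuples whose first $j$ entries are new, have header $H$, and show that pattern. Cut the list into groups of $Q$, and apply Theorem 4.1 to each group whose first $j$ entries form disjoint $j$-blocks. If a key is returned, call $H$ *opened*.
3. Draw $m_3$ labeled pairs, and store the label of every pair of old atoms that occurs.
4. Output the following oracle. On two old examples, answer with the stored label, or arbitrarily if there is none. On any other pair, answer *same* iff the examples have the same opened header and decrypt to the same color.

Fix the outcome of step 1. The *new weight* of a target is the weight of its new examples. Call step 2 *clean* if no new atom occurs in it twice, and no new atom occurring in it belongs to a small target.

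**Claim.** There is a polynomial $m_2$, independent of $m_1$, with the following property. Except with probability $\delta/4$, either step 2 is not clean or it opens the header of every full target of new weight at least $\gamma$.

*Proof of Claim.* Let $H$ be such a header. The full targets with header $H$ have distinct colors. Let $\mu_1\ge\mu_2\ge\cdots$ be their new weights, continued with zeros, so that $\mu_1\ge\gamma$.

Restrict each list for $H$ to the tuples whose first $j$ entries lie in full targets. Given its length, a restricted list has independent, identically distributed members. If step 2 is clean, the restriction removes nothing and the blocks in each list are disjoint.

Put $N=2^{R+1}Q$. We exhibit a restricted list that each tuple enters with probability at least $(\gamma/N^t)^{t+1}$, and in which each group avoids a common vector with probability at least $1/2$.

*Case 1: the tuples have size $t+1$.* Take $j=t+1$ and "all same." A tuple enters the list with probability at least $\gamma^{t+1}$. By (1), the palettes of its entries have a common color. By Lemma 3.2(d), it avoids a fixed vector that selects the palettes $S_1,\dots,S_{t+1}$.

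In the remaining cases the tuples have size $t$, and $r<R$. Let $j$ be the least positive integer below $t$ with $\mu_{j+1}<\mu_j/N$, or let $j=t$ if there is none. Take "all different." A tuple enters the list with probability at least $\mu_1\cdots\mu_j\ge(\gamma/N^t)^t$.

*Case 2: $j=t$.* Since $r<R$, some color $c$ is not the color of any full target. By Lemma 3.2(c), some palette $S(p)$ of size $t$ contains $c$. It cannot also contain $t$ distinct colors other than $c$. Hence every member of the list avoids $(p,\dots,p)$.

*Case 3: $j<t$.* The probability that a member of the list uses a given set $J$ of $j$ targets is proportional to $\prod_{i\in J}\mu_i$. So the probability that $J\ne\{1,\dots,j\}$ is at most $2^R\mu_{j+1}/\mu_j\le1/(2Q)$. With probability at least $1/2$, every member of a group therefore uses the first target. In that event the group avoids $(p,\dots,p)$, where $S(p)$ omits that target's color.

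Choose $m_2$ so that, except with probability $\delta/8r$, the list has at least $\log(8r/\delta)$ groups. Given that many, the probability that no group avoids a common vector is at most $\delta/8r$. A union bound over at most $r$ headers proves the claim. □

Now choose an inverse polynomial $\theta$ satisfying

$$\big((t+1)^2m_2^2+(t+1)m_2\,rQ\big)\,\theta\le\delta/4,\qquad 2rQ\theta\le\epsilon/4,$$

and let $m_1=\lceil\theta^{-1}\ln(4/(\theta\delta))\rceil$. Except with probability $\delta/4$, every new atom has weight at most $\theta$. The small targets then have total new weight at most $rQ\theta$, and step 2 is clean except with probability $\delta/4$.

The expected weight of the pairs of old atoms missed in step 3 is at most $m_1^2/m_3$. With $m_3=\lceil16m_1^2/(\epsilon\delta)\rceil$, this weight is at most $\epsilon/4$ except with probability $\delta/4$.

Suppose none of these four failures occurs. The oracle is correct on every stored pair. It is also correct whenever one example is new and lies in a full target with an opened header, because it then tests membership of the other example in that target. Its error is therefore at most

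$$\epsilon/4+2rQ\theta+2r\gamma\le\epsilon.\qquad\square$$

## 6. Hardness at the threshold

Choose a random header $H$. Let $D_H$ choose a uniform index and output its record with an honest proof, in the format of an example. For good $H$, this distribution is supported on the $R$ disjoint full concepts with header $H$. Label tuples from $D_H$ by the pattern of the colors $c_z$.

**Theorem 6.1.** For every polynomial $m$, a sequence of $m$ labeled $t$-tuples from $D_H$, with $H$ random, is indistinguishable from a sequence whose patterns are independent of one another and of all the examples. In the latter sequence, every pattern has probability at least $2^{-k-1}$ in each position.

Two lemmas are needed. The first produces a correctly distributed pattern from noisy parities alone. Golowich, Moitra, and Rohatgi (2024) give a related simulation of dependent noise from independent noise.

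For $e=(e_1,\dots,e_t)\in\mathbb F_2^k$, draw colors independently from $S(e_1),\dots,S(e_t)$ as in Definition 3.3. Let $\kappa_\pi(e)$ be the probability that their pattern is $\pi$. By Lemma 3.2(a),

$$\kappa_\pi(e)\ge2^{-k}\quad\text{for all }\pi\text{ and }e.\tag{4}$$

**Lemma 6.2.** There are functions $q_\pi:\mathbb F_2^k\to[2^{-k-1},1]$ with $\sum_\pi q_\pi=1$ such that $\mathbb E\,q_\pi(e+\nu)=\kappa_\pi(e)$ for all $e$. Here $\nu$ consists of $k$ independent noise bits of rate $\eta$.

*Proof.* For real functions on $\mathbb F_2^k$, let $(Tf)(e)=\mathbb E f(e+\nu)$. In the operator norm induced by the maximum norm,

$$\|T-I\|\le2k\eta\le2^{-k-2}.$$

By the geometric series, $T$ is invertible and $\|T^{-1}-I\|\le2^{-k-1}$. Put $q_\pi=T^{-1}\kappa_\pi$. The lower bound follows from (4), and $\sum_\pi q_\pi=T^{-1}1=1$. □

The second lemma explains the use of words. Noisy parities can be converted into encryptions of affine functions of the key (Applebaum, Cash, Peikert, & Sahai, 2009), and randomized encodings extend such conversions to other functions (Applebaum, 2011). We need only the following elementary garbled table.

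**Lemma 6.3.** For any $\varphi:\mathbb F_2^k\to\mathbb F_2^\ell$, one can sample an affine map $E$ from $\mathbb F_2^k$ to words such that, for every fixed $e$, the word $E(e)$ is uniform among the words of value $\varphi(e)$.

*Proof.* Choose a uniform $u\in\mathbb F_2^k$ and uniform tables $P_j^0,P_j^1$ for $1\le j\le k$. Define $E(e)=(i,P_0,\dots,P_k)$ by

$$i=e+u,\qquad P_j=P_j^{i_j}\ \ (j\ge1),\qquad P_0(v)=\varphi(v+u)+\sum_{j=1}^kP_j^{v_j}(v).$$

Each output bit depends on at most one bit of $e$, so $E$ is affine. The value of $E(e)$ is $\varphi(e)$, and $i,P_1,\dots,P_k$ are uniform and independent. For each $v\ne i$ there is a $j$ with $v_j\ne i_j$. The entry $P_j^{v_j}(v)$ then occurs in $P_0(v)$ and nowhere else in the word. Thus the entries $P_0(v)$ with $v\ne i$ are also uniform and independent of the rest. □

*Proof of Theorem 6.1.* We change the experiment in four steps, each of which preserves it up to indistinguishability.

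First, obtain the reference string and the proofs from the zero-knowledge simulator, and compute the gate values from them. Second, replace the commitment to $K$ by a commitment to zeros. This is permitted because the opening is no longer used. Third, replace $G$ by a random function, which is permitted because $G$ is now used only through its values. Fourth, use fresh coins for every record. This matters only if two of the $tm$ indices coincide, an event of probability at most $(tm)^22^{-b}$.

Now $s$ is used only for the noisy parities in the header, and for $m$ independent tuples of random records with their patterns. We generate these from a source of noisy parities of $s$, without knowing $s$. The parities in the header are copied from the source. Each tuple is produced as follows.

1. Take $k$ pairs from the source. Stack their first components into a matrix $A$, and their second components into a vector $\tilde e$. Divide $A$ into $t$ matrices of $\ell$ rows each.
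2. Choose the pattern $\pi$ with probability $q_\pi(\tilde e)$.
3. For each $v\in\mathbb F_2^k$, draw colors $\varphi_1(v),\dots,\varphi_t(v)$ from the palettes selected by $v$, conditioned on their pattern being $\pi$. This is possible by (4).
4. Apply Lemma 6.3 independently to $\varphi_1,\dots,\varphi_t$, obtaining $E_1,\dots,E_t$. Each bit $\beta$ of each word $E_j(As)$ has the form $u\cdot s+u_0$, with $u$ and $u_0$ known. To encrypt it, take $\lambda$ new pairs $(a,y)$ from the source and output the pairs $(a+u,\ y+u_0)$.

The distributions in steps 2 and 3 come from a fixed finite list, so they can be sampled with negligible error, which we ignore.

Suppose the source supplies noisy parities, and condition on $s$ and $A$. Since $\tilde e=As+\nu$, Lemma 6.2 shows that $\pi$ has probability $\kappa_\pi(As)$. The colors $\varphi_j(As)$ and their pattern $\pi$ therefore have the correct joint distribution. Given these, the words are independent and uniform with the required values, by Lemma 6.3. Finally, $a+u$ is uniform and independent of the earlier choices, and

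$$y+u_0=(a+u)\cdot s+\nu+\beta.$$

So the output has the distribution of the modified experiment.

Suppose instead that the source supplies uniform pairs. Then the records and the parities in the header are uniform, and independent of all the vectors $\tilde e$ and all the patterns. The remaining fields are generated without reference to the patterns. The patterns are independent of one another, and each possible pattern has probability at least $2^{-k-1}$. By LPN, the two outputs are indistinguishable. □

**Corollary 6.4.** $F$ is not $(r,t)$-learnable for any $r\ge R$, even if the learner may output arbitrary circuits.

*Proof.* Suppose there were a learner. For good $H$, take as targets the $R$ full concepts with header $H$, together with $r-R$ full concepts that have other good headers and hence weight zero under $D_H$.

Run the learner, stopped at its time bound, with $\epsilon=\delta=2^{-k-3}$. Take one further labeled tuple. Predict that its first two entries are in the same concept iff some hypothesis accepts both.

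If the hypotheses are $\epsilon$-close to the targets, the prediction is wrong with probability at most $2\epsilon$. By Lemma 3.5, for a random header it is correct with probability at least $1-3\cdot2^{-k-3}-o(1)$.

In the second sequence of Theorem 6.1, the true label is independent of the prediction, and each label has probability at least $2^{-k-1}$. There the prediction is correct with probability at most $1-4\cdot2^{-k-3}$. This constant gap contradicts Theorem 6.1. □

Corollary 4.2, Theorem 5.1 and Corollary 6.4 together prove Theorem 3.1. □

Taking $t=2$ gives the following.

**Corollary 6.5.** Assume LPN and NIZK. For every $r\ge2$, there is a family of polynomial size formulas, pac-learnable from positive examples alone, of which $r$ disjoint members can be learned from labeled pairs but $r+1$ cannot. In particular, pac-learnability does not imply ss-learnability, and Theorem 6.11 of Board and Pitt does not extend to parameterized domains.

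## 7. Conclusion

Under the stated assumptions, the number of concepts can decide whether semi-supervised learning is feasible at all. No fixed number of concepts serves as a test for ss-learnability. The hard families of Corollary 6.5 become learnable if one concept is removed, or if the teacher compares three examples instead of two.

Our construction does not reach $R=2$. With two colors, a palette that omits one color determines the other, and pairs labeled *different* then yield exact equations. We leave open whether the same assumptions give a pac-learnable family that is hard already for two concepts.

The zero-knowledge proofs serve to confine an arbitrary distribution to the intended records. It would be interesting to obtain the hierarchy from the hardness of noisy parity alone.

Finally, the families were designed for the separation. We do not know whether any commonly studied pac-learnable family has a finite threshold.
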